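\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}

\title{Dimension-Free Discretization of Probability Flow ODEs\\ for Arbitrary Data: Backward Stability and Straightness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aranguri, Biroli, M\'ezard and Vanden-Eijnden showed for two solvable data models that a time-dilated probability flow ODE has a limit as the dimension $d$ grows, so that $\Theta_d(1)$ Euler steps resolve it. We prove two forms of this phenomenon that need no model of the data. First, for every distribution supported in a ball of radius $O(\sqrt d)$, and down to any fixed noise level, $N$ Euler steps on one fixed schedule return \emph{exactly} the output of the continuous ODE started from a seed that differs by $O(1/N)$ per coordinate. No smoothness is assumed, and errors in the velocity field are not amplified. Any dependence of the sampling error on $d$ therefore comes from the sensitivity of the exact flow to its seed. Second, for every distribution of finite variance, the deviation of the trajectories from straight lines between two times is at most the decrease of the denoising loss between them. This gives a time dilation for every distribution, shows that trajectories are nearly low-dimensional, and yields subsequential $d\to\infty$ limits of trajectories and velocities in every phase. The rates in both results are optimal.
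\end{abstract}

\section{Introduction}

A probability flow ODE turns a Gaussian seed into a sample from the data distribution \cite{ddim,si}. Its cost is the number of steps used to integrate it. A few dozen steps are common in practice, even when the dimension $d$ is very large, whereas the guarantees known for general data need a number of steps that grows as a power of $d$.

Aranguri, Biroli, M\'ezard and Vanden-Eijnden \cite{abmv} explained this gap for the two-mode Gaussian Mixture (GM) and Curie-Weiss (CW) distributions. After a suitable time dilation, the explicit velocity fields of these models have limits as $d\to\infty$. A bounded number of steps then recovers both the weights and the shapes of the modes. The natural question is how much of this holds for data that nobody can write down.

The usual tools do not answer it. For a random code, the velocity changes by order $\sqrt d$ in a time of order $1/d$, at a moment that depends on the sample \cite{settle}. Its Lipschitz constant is then of order $d$. Neither a Taylor expansion nor Gr\"onwall's inequality gives a bound that is uniform in $d$.

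We use convexity instead, and obtain the following results.
\begin{itemize}[leftmargin=0.15in]
\item The Euler sampler is \emph{backward stable}, uniformly over all bounded data in all dimensions (Theorem \ref{thm:back}). Each Euler trajectory stays within $O(1/N)$ per coordinate of an exact trajectory with the same endpoint. In particular, $\Theta_d(1)$ steps reproduce every feature that is robust to small changes of the seed.
\item Exact trajectories are straight wherever the denoising loss is flat (Theorem \ref{thm:straight}). The inequality has the optimal constant $1$ and needs only finite variance. Equal decrements of the loss give a time dilation for every distribution. For the GM it selects the two phases found in \cite{abmv}.
\item In every time window, trajectories are within mean squared distance $O(k^{-3})$ per coordinate of a $k$-dimensional affine space. Up to rotation, they converge along subsequences as $d\to\infty$, and so do their velocities (Theorem \ref{thm:limit}).
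\item No schedule improves the rates in the first two results (Proposition \ref{prop:sharp}).
\end{itemize}
Backward stability does not say that the law of the output is close to the data in Wasserstein distance. That also depends on how sensitive the exact flow is to its seed. Section \ref{sec:scope} states this limitation precisely.

\section{Related work}

The work \cite{abmv} builds on the description of speciation and collapse in \cite{bbdm}. We keep its setting: the exact velocity field, the Euler scheme, and the limit $d\to\infty$ taken before the step size goes to zero. We remove its assumptions on the data. Its conclusions for GM and CW, which include closed-form limiting equations, remain more detailed than ours.

For general data, \cite{benton} and \cite{lwcc} give step counts nearly linear in $d$, for stochastic and deterministic samplers respectively. Adaptive samplers reach $\widetilde O(\sqrt d)$ \cite{settle,wz}. When the scores are only known to be accurate in $L^p$, this is optimal even for Wasserstein error $c\sqrt d$ \cite{xp}. Distribution-free local error bounds along exact trajectories, based on regularity radii that depend on $d$, appear in \cite{reg}. We measure the error at the seed rather than at the output, and find that the dimension then disappears.

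Sampling trajectories have been observed to be nearly straight and nearly three-dimensional across several kinds of data \cite{chen24,chen26}. Our measure of straightness is that of \cite{rf}, where it is made small by repeated retraining. We bound it for the original flow. The flow map was conjectured to be an optimal transport map \cite{khr}, which is false in general \cite{ls}. Theorem \ref{thm:straight} bounds its excess cost. For the reverse SDE the denoiser is a martingale, so its mean squared increments equal the decrements of the loss. This fact underlies \cite{benton}, and Theorem \ref{thm:straight} is a counterpart for the ODE, where there is no martingale. Schedules built from the loss curve appear in \cite{cdcd,wain}.

Read from data to noise, the Euler scheme is implicit, as used for exact inversion in \cite{hong}. For monotone operators, implicit Euler converges at order $1/2$ without any Lipschitz condition \cite{cl}; see \cite{km} for time-dependent operators. For gradient flows of a fixed convex function, the order is $1$ \cite{rulla,nsv}. We borrow from these last works the idea of telescoping the error against the energy. That cancellation fails when the potential depends on time. Our new ingredients are a joint convexity of the diffusion potential in space and time, and a quarter-step time shift that restores the cancellation.

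\section{Results}

\subsection{Set up}

Let $a\sim\mu$ and $z\sim\mathcal N(0,\Id_d)$ be independent, with $\E|a|^2<\infty$. Dividing a stochastic interpolant $I_\tau=c\alpha_\tau z+\beta_\tau a$ by $c\alpha_\tau$ gives
\[
U_s=z+sa,\qquad s=\frac{\beta_\tau}{c\alpha_\tau}.
\]
The same rescaling turns its probability flow ODE into
\begin{equation}\label{eq:ode}
\dot Y_s=m_s(Y_s),\qquad m_s(y)=\E[a\mid U_s=y].
\end{equation}
If $Y_0=z$, then $Y_s$ has the law of $U_s$. We stop at a time $S$ and write $\Phi:Y_0\mapsto Y_S$ for the flow map, which is a bijection. Thus $\Phi(z)/S$ has law $\mu*\mathcal N(0,S^{-2}\Id_d)$. For instance, $\mu=p\delta_r+(1-p)\delta_{-r}$ and $S=1/\sigma$ give the GM.

A \emph{schedule} is a grid $0=s_0<\dots<s_N=S$, with steps $h_k=s_{k+1}-s_k$. The Euler sampler is
\begin{equation}\label{eq:euler}
y_0=z,\qquad y_{k+1}=T_k(y_k):=y_k+h_km_{s_k}(y_k),\qquad \Phi_N(z):=y_N .
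\end{equation}
This is DDIM \cite{ddim}. For $\alpha_\tau=1-\tau$ and $\beta_\tau=\tau$ it is also exactly the Euler scheme in $\tau$ studied in \cite{abmv}. To see this, divide the update $X'=X+(\tau'-\tau)(m-X)/(1-\tau)$ by $c(1-\tau')$. The choice of the initial variance $c^2$ and the choice of a time dilation both amount to a choice of schedule.

Finally, the \emph{denoising loss} is
\[
e(s)=\E|a-m_s(U_s)|^2 .
\]
It is continuous and nonincreasing. We write $V=e(0)=\E|a-\E a|^2$, and $\|\cdot\|_2$ for the root mean square of a random variable.

\subsection{The Euler sampler is backward stable}

Call a schedule \emph{dyadic} if $s_1=2^{-J}S$ and, for $0\le j<J$, the block $[b_j,2b_j]$ with $b_j=2^{-j-1}S$ is cut into equal steps of some length $\ell_j$. The uniform grid with $2^J$ steps is dyadic. The \emph{graded schedule} with parameter $n\in\mathbb N$ is the dyadic schedule with $J=\lceil\log_2n\rceil$ and $\lceil n2^{-j/4}\rceil$ steps in block $j$. It has $N\le9n$ steps and depends on neither $\mu$ nor $d$.

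Given a seed $z$, let $Y$ be the exact solution of \eqref{eq:ode} that \emph{ends} at the Euler output, $Y_S=y_N$. Set
\[
\delta(z)=\max_k|Y_{s_k}-y_k| .
\]
The point $z'=Y_0$ then satisfies
\[
\Phi_N(z)=\Phi(z'),\qquad |z'-z|\le\delta(z).
\]

\begin{thm}[Backward stability for all bounded data]\label{thm:back}
Let $\mu$ be any distribution supported in $\{|a|\le R\}$, in any dimension.
\begin{enumerate}[label=(\alph*)]
\item For a Gaussian seed and any dyadic schedule,
\[
\|\delta(z)\|_2\le R\Big(2s_1+51\sum_j\ell_j\Big).
\]
This is at most $65SR/n$ for the graded schedule. It equals $(2+51\log_2N)SR/N$ for the uniform grid with $N=2^J$ steps.
\item For the graded schedule and \emph{every} $z\in\R^d$,
\[
\delta(z)\le\frac{80}{n}\Big(SR+\sqrt{SR|z|}\Big).
\]
\item Run the graded schedule with arbitrary velocity errors, so that $\hat y_0=z$ and $\hat y_{k+1}=T_k(\hat y_k)+h_k\eta_k$. Let $\Delta=\sum_kh_k|\eta_k|$. Then the exact solution with $Y_S=\hat y_N$ satisfies
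\[
\max_k|Y_{s_k}-\hat y_k|\le\Delta+\frac{80}{n}\Big(SR+\sqrt{SR(|z|+\Delta)}\Big).
\]
\end{enumerate}
\end{thm}

For $R=O(\sqrt d)$ and fixed $S$, the seed moves by $O(1/N)$ per coordinate in root mean square. This holds however many modes the data have, and however sharp their phase transitions are. Part (a) also holds on every initial sequence of blocks. So at each scale, the error accumulated while $s$ doubles is comparable to the largest possible displacement in \emph{one} step.

Since $\Phi_N$ is a bijection, part (b) can be read in the other direction. The discrete encoder $\Phi_N^{-1}$ converges to the continuous encoder $\Phi^{-1}$ at first order, uniformly in $d$ and $\mu$, on all inputs of norm $O(\sqrt d)$. For the output of the sampler we obtain the following.

\begin{cor}[Features recovered in $\Theta_d(1)$ steps]\label{cor:forward}
Use the graded schedule and a Gaussian seed.
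\begin{enumerate}[label=(\alph*)]
\item Let $R=O(\sqrt d)$ and fix $S$. Let $F_d:\R^d\to\R$ be continuous observables that are robust in the sense that, for each $\epsilon>0$,
\[
\lim_{\eta\to0}\limsup_{d\to\infty}\mathbb P\Big(\sup_{|w-z|\le\eta\sqrt d}|F_d(\Phi(w))-F_d(\Phi(z))|>\epsilon\Big)=0 .
\]
Then $\lim_{n\to\infty}\limsup_{d\to\infty}\mathbb P\big(|F_d(\Phi_N(z))-F_d(\Phi(z))|>\epsilon\big)=0$ for each $\epsilon>0$.
\item If $\Phi$ is $L$-Lipschitz, the law of $\Phi_N(z)/S$ is within $W_2$ distance $65LR/n$ of $\mu*\mathcal N(0,S^{-2}\Id_d)$.
\item Let $S=\kappa/R$ with $\kappa>0$. For every unit vector $u$, the law of $u\cdot\Phi_N(z)/\kappa$ is within $W_2$ distance $1/\kappa+65e^{\kappa^2/2}/n$ of the law of $u\cdot a/R$.
\end{enumerate}
\end{cor}

Parts (a) and (b) assume nothing about the velocity field, only about the exact generator. Part (c) concerns the first phase of \cite{abmv}. For any bounded data, a bounded number of steps in the window $s\le\kappa/\sqrt d$ produces the right law of the magnetization, and hence the right weights for modes that it separates.

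\subsection{A time dilation for every distribution}

We now drop boundedness and let $Y_0=z$ be Gaussian. The deviation from straight, uniform motion on $[s,t]$ is
\[
\mathcal S(s,t)=\int_s^t\E\Big|\dot Y_u-\frac{Y_t-Y_s}{t-s}\Big|^2du .
\]

\begin{thm}[Trajectories bend only where the loss decreases]\label{thm:straight}
Let $\E|a|^2<\infty$ and $0\le s<t$. Put $h=t-s$ and $T=\mathrm{id}+hm_s$, and let $W_2$ be the Wasserstein distance between the laws of $Y_s$ and $Y_t$. Then
\[
\mathcal S(s,t)+\frac1h\max\Big\{\E|T^{-1}(Y_t)-Y_s|^2,\ \ \E|Y_t-Y_s|^2-W_2^2\Big\}\le\int_s^t\big(e(s)-e(u)\big)\,du .
\]
\end{thm}

One quantity thus controls the bending of the trajectories, the backward error of an Euler step, and the excess of the flow's transport cost over the optimal cost.

\textbf{The loss schedule.} Choose the grid so that $e(s_k)-e(s_{k+1})$ does not depend on $k$. Each decrement is at most $V/N$. On \emph{every} step, however long or short,
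\begin{equation}\label{eq:loss}
\frac{\mathcal S(s_k,s_{k+1})}{h_k}\le\frac VN,\qquad
\frac{\E|T_k^{-1}(Y_{s_{k+1}})-Y_{s_k}|^2}{h_k^2}\le\frac VN .
\end{equation}
There is no dependence on $S$ or on the number of scales in the data. When $V=O(d)$, both bounds are $O(1/N)$ per coordinate.

For the GM, write $a=\varepsilon r+\sigma g$ with $\varepsilon=\pm1$, $|r|^2=d$ and $g$ standard Gaussian. Then
\[
\frac{e(s)}d=\frac{\E\operatorname{Var}(\varepsilon\mid U_s)}{(1+s^2\sigma^2)^2}+\frac{\sigma^2}{1+s^2\sigma^2}.
\]
The first term decays at $s\asymp d^{-1/2}$ and the second at $s\asymp1$. The loss schedule puts a fixed fraction of its steps in each window, as do the dilations of \cite{abmv}.

\textbf{Limits as $d\to\infty$.} Let $\Pi_k$ denote piecewise linear interpolation on $k$ equal pieces of a time window. The path $\Pi_kY$ lies in an affine space of dimension at most $k$.

\begin{thm}[Low dimension and limiting dynamics]\label{thm:limit}
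\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every window $[s,s+h]$ and every $k\ge1$,
\[
\frac1h\int_s^{s+h}\E\Big|\frac{d}{du}(Y-\Pi_kY)_u\Big|^2du\le\frac Vk,\qquad
\frac1h\int_s^{s+h}\E|(Y-\Pi_kY)_u|^2du\le\frac{h^2V}{\pi^2k^3}.
\]
\item Let $\mu_d$ be any distributions with $\E|a|^2\le Cd$, and let $[s_d,s_d+h_d]$ be any windows. Define the dilated trajectories
\[
\xi^d_t=\frac{Y_{s_d+th_d}-Y_{s_d}}{h_d\sqrt d},\qquad t\in[0,1].
\]
There are random linear isometries $O_d$ from the span of $\xi^d$ into $\ell^2$ such that the laws of $O_d\xi^d$ are tight in the norm topology of $H^1([0,1];\ell^2)$.
\end{enumerate}
\end{thm}

Part (b) gives convergence of the velocities along subsequences, not only of the positions. Bounded speed alone does not imply this, because a curve can keep turning into new orthogonal directions.

\textbf{Unbounded data and small final noise.} Theorem \ref{thm:straight} also gives a version of backward stability under finite variance alone. It is slower in $N$ than Theorem \ref{thm:back}, but only polylogarithmic in $S$.

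\begin{prop}[Exact samples from nearly Gaussian seeds]\label{prop:finite}
For any schedule, the seed $\tilde z=\Phi_N^{-1}(\Phi(z))$ makes $\Phi_N(\tilde z)/S$ an exact sample of $\mu*\mathcal N(0,S^{-2}\Id_d)$, and
\[
\|\tilde z-z\|_2\le\sum_kh_k\sqrt{e(s_k)-e(s_{k+1})}.
\]
If $V\le d$, $\Lambda=\log(1+S)\le N$ and $1+s_k=e^{k\Lambda/N}$, then $\E|\tilde z-z|^2/d\le4\Lambda^2(1+4\Lambda)/N$.
\end{prop}

\subsection{Optimality and scope}\label{sec:scope}

\begin{prop}[The rates cannot be improved]\label{prop:sharp}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $\mu$ be uniform on $\{\pm1\}^d$ and $S=1$. Every schedule with $N$ steps has $\|z'-z\|_2\ge c\sqrt d/N$, for an absolute constant $c>0$.
\item For every $N$ there is a bounded $\mu$ with $V>0$ such that, for every partition of $[1,2]$ into $N$ intervals, the values of $\mathcal S$ sum to at least $V/(100N)$. Moreover, the right side of Theorem \ref{thm:straight} cannot be multiplied by a constant smaller than $1$.
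\end{enumerate}
\end{prop}

For comparison, Theorem \ref{thm:straight} bounds the sum in (b) by $V/N$ for the uniform partition.

We do not claim that $\Theta_d(1)$ steps from an exactly Gaussian seed sample every distribution accurately. In the model with approximate scores, \cite{xp} rules this out. We also do not show, for general data, that the later steps preserve the mode selected in Corollary \ref{cor:forward}(c). What Theorem \ref{thm:back} shows is that any such failure is also produced by the exact ODE under a change of seed of size $O(1/N)$ per coordinate.

\appendix

\section{General results}

The posterior law of $a$ given $U_s=y$ is $\nu_{y,s}(da)\propto e^{sy\cdot a-s^2|a|^2/2}\mu(da)$. Define
\[
\psi_s(y)=\frac1s\log\E\,e^{sy\cdot a-s^2|a|^2/2}\quad(s>0),\qquad\psi_0(y)=y\cdot\E a .
\]
The first lemma collects standard facts.

\begin{lem}\label{lem:basic}
Assume $\E|a|^2<\infty$.
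\begin{enumerate}[label=(\roman*)]
\item The function $\psi_s$ is convex and $\nabla\psi_s=m_s$. For $s>0$ we have $y\cdot\E a-\frac s2\E|a|^2\le\psi_s(y)\le|y|^2/(2s)$.
\item For $h>0$, the map $T=\mathrm{id}+hm_s$ is a bijection with a $1$-Lipschitz inverse.
\item A unique solution of \eqref{eq:ode} on $[0,\infty)$ passes through each point $(y,s)$. The distance between two solutions is nondecreasing in $s$. If $Y_0=z$, then $Y_s$ has the law of $U_s$.
\item The loss $e$ is continuous and nonincreasing, and $q(s):=\E|m_s(U_s)|^2=\E[a\cdot m_s(U_s)]=\E|a|^2-e(s)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Differentiation gives $\nabla\psi_s=m_s$ and $\nabla m_s=s\operatorname{Cov}(\nu_{y,s})\succeq0$. The lower bound is Jensen's inequality. The upper bound follows from $sy\cdot a-s^2|a|^2/2\le|y|^2/2$.

(ii) The equation $T(y)=x$ characterizes the unique minimizer of the strongly convex function $\psi_s(y)+|x-y|^2/(2h)$. Monotonicity of $m_s$ gives $(T(y)-T(y'))\cdot(y-y')\ge|y-y'|^2$.

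(iii) By dominated convergence, $m$ and $\nabla m$ are continuous on $\R^d\times[0,\infty)$. This gives local existence and uniqueness. Two applications of Jensen's inequality give
\[
e^{|y-sm_s(y)|^2/2}\le\int e^{|y-sa|^2/2}\,\nu_{y,s}(da)=\big(\E e^{-|y-sa|^2/2}\big)^{-1}\le e^{\E|y-sa|^2/2}.
\]
So $m_s$ grows at most linearly, locally uniformly in $s>0$, and solutions extend forward for all time. Distances are nondecreasing because $m_s$ is monotone. Comparison with one solution started at time $0$ then shows that every solution extends back to time $0$. The laws of $U_s$ solve the continuity equation with velocity $m_s$, which is locally Lipschitz and integrable against them. They are therefore transported by its flow \cite[Proposition 8.1.8]{ags}.

(iv) The identities follow from the tower property. For $s<t$, adding independent Gaussian noise to $(s/t)U_t$ produces a copy of $U_s$, so $e(t)\le e(s)$. Let $\varphi$ be the standard Gaussian density. Then $q(s)$ is the integral over $y$ of $|m_s(y)|^2\E\varphi(y-sa)$, which is at most $\E[|a|^2\varphi(y-sa)]$. Both expressions are continuous in $s$, and the second has constant integral. Generalized dominated convergence shows that $q$ is continuous.
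\end{proof}

The next lemma is the core of Theorem \ref{thm:back}. It gives a first-order error bound with no upper bound on second derivatives. Throughout, $\nabla$ acts on the space variable.

\begin{lem}\label{lem:convex}
Let $\Omega\subset\R^d\times\R$ be convex with nonempty interior. Let $f$ be $C^2$ near $\Omega$ and jointly convex on $\Omega$, with $|\nabla f|\le M$ and $|\partial_sf|\le M^2$ on $\Omega$. Let $t_k=t_0+kh$ for $0\le k\le n$, and let
\[
y_{k+1}=y_k+h\nabla f(y_k,t_k).
\]
Let $Y$ solve $\dot Y_s=\nabla f(Y_s,s)$ on $[t_0-h/4,t_n]$ with $Y_{t_n}=y_n$. If all the points $(y_k,t_k)$ and $(Y_s,s)$ lie in $\Omega$, then
\[
\max_k|Y_{t_k}-y_k|\le3hM .
\]
\end{lem}

\begin{proof}
Write $v=\nabla f$ and $p=\partial_sf$, and set
\[
\mathcal H=p+\tfrac12|v|^2,\qquad\mathcal G=p+|v|^2 .
\]
Without a subscript these are evaluated at $(Y_s,s)$. With a subscript $k$, they and $f$ are evaluated at $(y_k,t_k)$. The values of $\mathcal H$ on $\Omega$ lie in an interval of length $\frac52M^2$.

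\textbf{Energy relations.} Along the exact solution,
\begin{equation}\label{eq:cont}
\frac{d\mathcal H}{ds}=(v,1)^{\!\top}(\operatorname{Hess}f)\,(v,1)\ge0,\qquad\frac{d}{ds}f(Y_s,s)=\mathcal G .
\end{equation}
Along the discrete solution, the tangent plane at $(y_{k+1},t_{k+1})$ gives
\begin{equation}\label{eq:disc}
f_{k+1}-f_k\le h(v_{k+1}\cdot v_k+p_{k+1})\le h\big(\tfrac12|v_{k+1}|^2+\tfrac12|v_k|^2+p_{k+1}\big)=h\mathcal G_k+h(\mathcal H_{k+1}-\mathcal H_k).
\end{equation}

\textbf{Comparison with a time shift.} Put $u_k=t_k-h/4$. For $s=u_k+w$ with $0\le w\le h$, define
\[
D(s)=Y_s-y_k-wv_k .
\]
This function is continuous on $[u_0,u_n]$. Write $D_k=D(u_k)=Y_{u_k}-y_k$, so that $|D_n|\le hM/4$. Monotonicity of the full gradient of $f$, between $(Y_s,s)$ and $(y_k,t_k)$, reads
\[
(v-v_k)\cdot(Y_s-y_k)+(p-p_k)(w-h/4)\ge0 .
\]
Also $(v-v_k)\cdot v_k\le\frac12(|v|^2-|v_k|^2)$. Therefore
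\begin{align*}
-\frac12\frac{d|D|^2}{ds}
&=-(v-v_k)\cdot(Y_s-y_k)+w\,(v-v_k)\cdot v_k\\
&\le\Big(w-\frac h4\Big)(p-p_k)+\frac w2\big(|v|^2-|v_k|^2\big)\\
&=\Big(w-\frac h2\Big)(\mathcal H-\mathcal H_k)+\frac h4(\mathcal G-\mathcal G_k).
\end{align*}
The shift by $h/4$ was chosen to obtain the last line. Its first term pairs a weight of mean zero with a monotone function. Its second term will telescope. We integrate both over $[u_j,u_n]$.

\textbf{First term.} The weight $w-h/2$ has mean zero on each cell, so we may replace $\mathcal H_k$ by $\mathcal H(u_k)$ there. By \eqref{eq:cont}, the cell then contributes at most $\frac{h^2}{8}(\mathcal H(u_{k+1})-\mathcal H(u_k))$. The total is at most $\frac5{16}h^2M^2$.

\textbf{Second term.} We have $|f(Y_{u_k},u_k)-f_k|\le M|D_k|+hM^2/4$. Hence \eqref{eq:cont} and \eqref{eq:disc} give
\begin{align*}
\int_{u_j}^{u_n}\mathcal G\,ds-h\sum_{k=j}^{n-1}\mathcal G_k
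&\le\big[f(Y_{u_n},u_n)-f_n\big]-\big[f(Y_{u_j},u_j)-f_j\big]+\tfrac52hM^2\\
&\le M|D_j|+\tfrac{13}4hM^2 .
\end{align*}

Combining the two terms with the bound on $D_n$,
\[
\tfrac12|D_j|^2\le\big(\tfrac1{32}+\tfrac5{16}+\tfrac{13}{16}\big)h^2M^2+\tfrac14hM|D_j| .
\]
This forces $|D_j|\le2hM$. Finally, $|Y_{t_j}-y_j|\le|D_j|+hM/4\le3hM$.
\end{proof}

\section{The Euler sampler is backward stable}

\begin{proof}[Proof of Theorem \ref{thm:back}]
Fix the seed $z$ and define
\[
\Gamma_z(\lambda)=\log\int e^{\lambda z\cdot(a-\E a)}\mu(da).
\]
This function is convex and nonnegative, and it vanishes at $0$. So it is nondecreasing for $\lambda\ge0$. Since $|a-\E a|\le2R$,
\begin{equation}\label{eq:gamma}
\Gamma_z(\lambda)\le2\lambda R|z|,\qquad\E_z\Gamma_z(\lambda)\le2\lambda^2R^2,
\end{equation}
where the second bound is Jensen's inequality for Gaussian $z$.

\textbf{Joint convexity on a block.} Consider a block $[b,2b]$ with step length $\ell\le b$, and put
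\[
\Omega=\{y:|y-z|\le4bR\}\times[b/2,2b].
\]
For $(y,s)\in\Omega$, the posterior has density proportional to $e^{\chi}$ with respect to $\mu$, where
\[
\chi(a)=sz\cdot(a-\E a)+\zeta(a),\qquad\zeta(a)=s(y-z)\cdot a-\tfrac12s^2|a|^2,\qquad|\zeta|\le10b^2R^2 .
\]
By Jensen's inequality,
\[
\KL(\nu_{y,s}\|\mu)\le\log\int e^{2\chi}d\mu-2\log\int e^{\chi}d\mu\le\Gamma_z(4b)+40b^2R^2=:K .
\]
The Gibbs variational principle gives
\[
\psi_s(y)+\frac Ks=\sup_\nu\Big\{y\cdot\int a\,d\nu-\frac s2\int|a|^2d\nu+\frac{K-\KL(\nu\|\mu)}s\Big\},
\]
and the supremum is attained at $\nu_{y,s}$. On $\Omega$ we may therefore restrict it to those $\nu$ with $\KL(\nu\|\mu)\le K$. For each such $\nu$, the expression in braces is jointly convex in $(y,s)$. Hence $f(y,s)=\psi_s(y)+K/s$ is jointly convex on $\Omega$. It is smooth, with
\[
\nabla f=m_s,\qquad\partial_sf=-\frac12\int|a|^2d\nu_{y,s}-\frac{K-\KL(\nu_{y,s}\|\mu)}{s^2}.
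\]
Thus $|\nabla f|\le R$ and $|\partial_sf|\le R^2/2+4K/b^2$. The derivative bounds of Lemma \ref{lem:convex} hold with
\[
M_b^2=161R^2+4\Gamma_z(4b)/b^2 .
\]
By \eqref{eq:gamma},
\begin{equation}\label{eq:M}
\|M_b\|_2\le17R,\qquad3M_b\le39R+17\sqrt{R|z|/b}.
\end{equation}

All speeds are at most $R$. The Euler iterates in the block are therefore within $2bR$ of $z$. The exact solution that agrees with them at time $2b$ stays within $4bR$ of $z$ on $[b-\ell/4,2b]$. So Lemma \ref{lem:convex} applies, and this solution is within $3\ell M_b$ of the iterates at all grid points of the block.

\textbf{Joining the blocks.} For $0\le j\le J$, let $Y^{(j)}$ be the exact solution that agrees with the Euler iterate at time $2^{-j}S$. Thus $Y^{(0)}=Y$. We have just shown that $|Y^{(j)}-Y^{(j+1)}|\le3\ell_jM_{b_j}$ at time $b_j$. By Lemma \ref{lem:basic}(iii), the same bound holds at all earlier times. On the first step, $|Y^{(J)}_0-z|\le2Rs_1$. The triangle inequality now gives
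\begin{equation}\label{eq:sum}
\delta(z)\le2Rs_1+3\sum_{j<J}\ell_jM_{b_j}.
\end{equation}
Together with \eqref{eq:M}, this proves the first bound in (a).

For the graded schedule, $s_1\le S/n$ and $\ell_j\le2^{j/4}b_j/n$. Summing the geometric series gives
\[
\sum_j\ell_j\le1.234\,\frac Sn,\qquad\sum_j\frac{\ell_j}{\sqrt{b_j}}\le4.45\,\frac{\sqrt S}{n}.
\]
For the uniform grid, $s_1=\ell_j=S/N$. Substituting in \eqref{eq:sum} and using \eqref{eq:M} proves the rest of (a), and (b).

\textbf{Velocity errors.} For (c), define $y_N=\hat y_N$ and $y_k=T_k^{-1}(y_{k+1})$. We have $\hat y_k=T_k^{-1}(\hat y_{k+1}-h_k\eta_k)$, and $T_k^{-1}$ is $1$-Lipschitz. So $|\hat y_k-y_k|\le\Delta$ for all $k$. Now apply (b) to the seed $y_0$, which has norm at most $|z|+\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:forward}]
We have $\Phi_N(z)=\Phi(z')$ with $\|z'-z\|_2\le65SR/n$. Part (a) follows from Markov's inequality applied to $|z'-z|/\sqrt d$. Part (b) follows by coupling $\Phi(z')$ with $\Phi(z)$.

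For (c), the operator norm of $\nabla m_s$ is at most $sR^2$. So $\Phi$ is $e^{\kappa^2/2}$-Lipschitz, and $\|\Phi_N(z)-\Phi(z)\|_2\le65\kappa e^{\kappa^2/2}/n$. It remains to note that $u\cdot\Phi(z)/\kappa$ has the law of $u\cdot a/R+u\cdot z/\kappa$.
\end{proof}

\section{Trajectories bend only where the loss decreases}

\begin{proof}[Proof of Theorem \ref{thm:straight}]
We bound the cost of every coupling of $U_s$ and $U_t$ from below. The method is Kantorovich duality, with $\psi_s$ as the potential. Let
\[
g(x)=\min_y\Big\{\psi_s(y)+\frac{|x-y|^2}{2h}\Big\}.
\]
The minimizer is $T^{-1}(x)$. By strong convexity, for all $x$ and $y$,
\begin{equation}\label{eq:gap}
\frac{|x-y|^2}{2h}\ge g(x)-\psi_s(y)+\frac{|y-T^{-1}(x)|^2}{2h}.
\end{equation}
By Lemma \ref{lem:basic}(i), both $\psi_s$ and $g$ grow at most quadratically, so the expectations below are finite.

We evaluate the dual objective on the interpolant itself, for which $U_t=U_s+ha$. Write $m=m_s(U_s)$. Replacing $\psi_s$ by its tangent plane at $U_s$ gives
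\[
g(U_t)\ge\psi_s(U_s)+\min_y\Big\{m\cdot(y-U_s)+\frac{|U_s+ha-y|^2}{2h}\Big\}=\psi_s(U_s)+h\,m\cdot a-\frac h2|m|^2 .
\]
By Lemma \ref{lem:basic}(iv), $\E g(U_t)-\E\psi_s(U_s)\ge hq(s)/2$. The left side depends only on the two marginal laws. So \eqref{eq:gap} shows that every coupling $(A,B)$ of these laws satisfies
\begin{equation}\label{eq:coupling}
\E|B-A|^2\ge h^2q(s)+\E|A-T^{-1}(B)|^2 .
\end{equation}
In particular, $W_2^2\ge h^2q(s)$.

On the other hand, $\E|\dot Y_u|^2=q(u)$. Expanding the square in the definition of $\mathcal S$ gives
\[
\mathcal S(s,t)+\frac1h\Big(\E|Y_t-Y_s|^2-h^2q(s)\Big)=\int_s^t\big(q(u)-q(s)\big)\,du=\int_s^t\big(e(s)-e(u)\big)\,du .
\]
The term in large parentheses is at least $\E|T^{-1}(Y_t)-Y_s|^2$, by \eqref{eq:coupling} for the coupling $(Y_s,Y_t)$. It is also at least $\E|Y_t-Y_s|^2-W_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
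(a) By Theorem \ref{thm:straight}, the value of $\mathcal S$ on each of the $k$ pieces is at most $h/k$ times the decrease of $e$ on that piece. These decreases sum to at most $V$, which gives the first bound. The function $Y-\Pi_kY$ vanishes at both ends of each piece. Wirtinger's inequality, with constant $(h/(\pi k))^2$, gives the second bound.

(b) List the dyadic rationals of $(0,1]$ level by level. Apply the Gram--Schmidt procedure to the values of $\xi^d$ at these times, skipping linearly dependent vectors. By continuity, the resulting vectors span the path. Let $O_d$ send the $i$-th of them to the $i$-th basis vector of $\ell^2$.

We work with paths that start at $0$, normed by the $L^2$ norm of the derivative. Let $\mathcal F_k$ be the space of such paths that are linear on each dyadic interval of length $2^{-k}$ and take values in the first $2^k$ coordinates. It is finite-dimensional, does not depend on $d$, and contains $\Pi_{2^k}O_d\xi^d$. By (a) and the bound $q\le Cd$,
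\[
\E\|O_d\xi^d\|^2\le C,\qquad\E\operatorname{dist}(O_d\xi^d,\mathcal F_k)^2\le C2^{-k}.
\]
For $A>0$, the set
\[
\big\{\xi:\ \|\xi\|\le A\ \text{ and }\ \operatorname{dist}(\xi,\mathcal F_k)\le A2^{-k/4}\text{ for all }k\ge0\big\}
\]
is closed and totally bounded, hence compact. By Markov's inequality, $O_d\xi^d$ lies outside it with probability at most $CA^{-2}(1+\sum_k2^{-k/2})$, uniformly in $d$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
Let $\tilde y_N=Y_S$ and $\tilde y_k=T_k^{-1}(\tilde y_{k+1})$, so that $\tilde y_0=\tilde z$. Write $e_k=e(s_k)$. Lemma \ref{lem:basic}(ii) and Theorem \ref{thm:straight} give
\[
\|\tilde y_k-Y_{s_k}\|_2\le\|\tilde y_{k+1}-Y_{s_{k+1}}\|_2+h_k\sqrt{e_k-e_{k+1}} .
\]
Summing over $k$ proves the first claim.

If $V\le d$, the linear estimator $\E a+s(U_s-s\E a)/(1+s^2)$ shows that $e(s)\le d/(1+s^2)\le2d/(1+s)^2$. On the stated grid, $h_k\le(2\Lambda/N)(1+s_k)$. Summation by parts gives
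\[
\sum_{k=0}^{N-1}(1+s_k)^2(e_k-e_{k+1})\le e_0+\sum_{k=1}^{N-1}\frac{2\Lambda}N(1+s_k)^2e_k\le d(1+4\Lambda).
\]
The second claim follows by the Cauchy--Schwarz inequality.
\end{proof}

\section{The rates cannot be improved}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
(a) The coordinates evolve separately, with $m_s(y)=\tanh(sy)$. Consider one whose seed $z$ lies in $[1,2]$. The exact solution started from $z$ stays in $[1,3]$ for $s\le1$, and
\[
\ddot Y_s=\frac{Y_s+s\tanh(sY_s)}{\cosh^2(sY_s)}\ge c_0:=\frac1{\cosh^23}.
\]
Hence $Y_{s_{k+1}}\ge T_k(Y_{s_k})+c_0h_k^2/2$. Since $T_k(y)-y$ is nondecreasing in $y$, induction gives
\[
\Phi(z)-\Phi_N(z)\ge\frac{c_0}2\sum_kh_k^2\ge\frac{c_0}{2N}.
\]
The scalar flow map is $\sqrt e$-Lipschitz. So this coordinate of $z'-z$ has absolute value at least $c_0/(2\sqrt e\,N)$. The expected number of such coordinates is at least $d/8$.

(b) We use an orthogonal code, a standard example of an all-or-nothing transition (see \cite{nz}). Fix $b>0$. In dimension $D$, let $a$ be $\rho$ times a uniformly chosen basis vector with index $\iota$, where $\rho=\sqrt{2\log D}/b$. We claim that, as $D\to\infty$,
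\begin{equation}\label{eq:aon}
q(u)/\rho^2\longrightarrow\mathbf 1\{u>b\}\qquad\text{for all }u>0,\ u\ne b .
\end{equation}
Put $\lambda=u\rho$. If $u>b$, then $\lambda+z_\iota>\max_{i\ne\iota}z_i$ with probability tending to one. The largest coordinate of $U_u$ then identifies $a$, so $e(u)=o(\rho^2)$. If $u<b$, let $Q$ be the number of indices $i\ne\iota$ with $z_i\ge\lambda$. It is binomial with mean $D^{1-(u/b)^2-o(1)}\to\infty$. The posterior weight of $\iota$ is at most $e^{\lambda z_\iota}/Q$, which tends to zero in probability. Its expectation is $q(u)/\rho^2$. This proves \eqref{eq:aon}.

For any random vector $\bar v$, we have $\E|\dot Y_u-\bar v|^2\ge(\sqrt{q(u)}-\|\bar v\|_2)^2$. So for $0<l<b$ and $r>0$, bounded convergence gives
\begin{equation}\label{eq:jump}
\inf_{\bar v}\int_{b-l}^{b+r}\E|\dot Y_u-\bar v|^2du\ge\rho^2\Big(\frac{lr}{l+r}-o(1)\Big).
\end{equation}
On the same interval, the right side of Theorem \ref{thm:straight} is $\rho^2(r+o(1))$. Letting $D\to\infty$ and then $r/l\to0$ shows that the constant $1$ is optimal.

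Now cut $[1,2]$ into $K=2N$ equal cells. Let $\mu$ be the product of $K$ codes as above, one for each cell, with $b$ equal to the midpoint of that cell. The ODE acts on the $K$ factors separately. The values of $\rho^2$ differ by a factor of at most $4$, so each is at least $V/(4K)$. Given any partition into $N$ intervals, at least $N$ cells contain no partition point in their interior. For each such cell, apply \eqref{eq:jump} to the corresponding factor with $l=r=1/(2K)$. The values of $\mathcal S$ then sum to at least
\[
N\cdot\frac V{4K}\cdot\frac{1-o(1)}{4K}=\frac{(1-o(1))V}{64N},
\]
uniformly over partitions. Taking $D$ large completes the proof.
\end{proof}

\end{document}
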